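\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Convergence Proof for a Variance-Reduced\\ Primal-Dual Algorithm with Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

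\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two convergence theorems of Nguyen and V\~u for their stochastic primal-dual splitting method with Bregman distances: the $\mathcal O(1/N)$ rate of the expected primal-dual gap in the convex case, and the linear rate under relative strong convexity. Both follow from one estimate of the sampling error, which is obtained by redrawing a single sample and does not depend on the extrapolation parameter. The proof is valid for arbitrary norms, admits larger stepsizes and gives smaller constants.
\end{abstract}

\section{Introduction}

Variance reduction allows a stochastic gradient method to minimize a finite sum with a constant stepsize. In the version of \cite{JZ,XZ}, each sampled gradient is corrected by means of a full gradient, which is computed from time to time at a point called the snapshot. This note concerns the use of that technique for the following primal-dual pair.

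\begin{problem}\label{prob}
Let $\XX$ and $\YY$ be finite-dimensional real normed spaces and let $K\colon\XX\to\YY$ be linear. Take $f\in\Gamma_0(\XX)$ and $g\in\Gamma_0(\YY)$, together with two finite sums $h\colon\XX\to\RR$ and $\ell\colon\YY^*\to\RR$ of differentiable convex functions. With $\square$ standing for infimal convolution, solve
\[
\min_{x\in\XX}\ h(x)+(\ell^*\,\square\, g)(Kx)+f(x)
\quad\text{and}\quad
\min_{v\in\YY^*}\ (h+f)^*(-K^*v)+g^*(v)+\ell(v).
\]
\end{problem}

In Hilbert spaces this model goes back to \cite{CP}; see also \cite{Vu}. A stochastic reflected splitting method for it was analyzed in \cite{NVrefl}, and variance-reduced methods were studied in \cite{VP,NVP}.

For general norms, Nguyen and V\~u \cite{NV} combined variance reduction with Bregman proximal steps in a fully split method. They obtained a sublinear rate for the expected gap \cite[Theorem~3.6]{NV}, and a linear rate under relative strong convexity \cite[Theorem~3.8]{NV}. Other stochastic Bregman methods for saddle point problems are treated in \cite{SZY,AM,SMF}, but we know of no other proof of these two theorems. The original proof follows the plan of Xiao and Zhang \cite{XZ}. Each step is compared with an auxiliary step that uses the exact gradient. The variance of the estimator is then bounded, separately for the two values of the extrapolation parameter. These bounds contain the gap at the current iterate and, in the extrapolated case, the length of the preceding step. Both terms must then be carried in the Lyapunov function.

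Our aim is a simpler proof of both theorems. It rests on two observations: (i) the effect of the sampling error is seen directly by comparing two independent outcomes of the same step; (ii) the part of this error that comes from the current point is cancelled by a negative term which is normally discarded when convexity is applied. Only a multiple of the gap at the snapshot remains. The exact-gradient iterates, the two variance bounds and the additional Lyapunov terms are thus no longer needed. The argument also avoids a step of \cite{NV} that requires a Euclidean norm.

Section~2 contains standard facts on Bregman distances and the assumptions. Section~3 recalls the algorithm, establishes a one-step inequality, and sums it in two ways to obtain the two rates.

\medskip
\noindent{\bf Notations.} Every norm, including dual and operator norms, is written $\|\cdot\|$, and $\pair{\cdot}{\cdot}$ is the duality pairing. We write $\Gamma_0(\XX)$ for the proper lower semicontinuous convex functions on $\XX$, $f^*$ and $\partial f$ for the conjugate and the subdifferential of $f$, and $K^*$ for the adjoint of $K$. Expectation is written $\E$; each random variable below takes finitely many values.

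\section{Preliminaries}
\subsection{Bregman distance}

\begin{definition}
Let $\phi$ be a convex function on a finite-dimensional normed space, differentiable at $b$. Its Bregman distance is
$D_\phi(a,b)=\phi(a)-\phi(b)-\pair{\nabla\phi(b)}{a-b}$.
\end{definition}

We have $D_\phi(a,b)\ge0$, and $D_\phi(a,b)\ge\frac12\|a-b\|^2$ if $\phi$ is $1$-strongly convex. When $\phi$ is differentiable at $a$ and $b$, expanding the definition gives the three-point identity
\begin{equation}\label{three}
\pair{\nabla\phi(a)-\nabla\phi(b)}{c-a}=D_\phi(c,b)-D_\phi(c,a)-D_\phi(a,b).
\end{equation}
The next lemma is classical \cite[Theorem~2.1.5]{Nes}.

\begin{lemma}\label{smooth}
Let $\phi$ be a real-valued convex function with $L$-Lipschitz gradient. Then, for all $a$ and $b$,
\[
D_\phi(a,b)\le\tfrac L2\|a-b\|^2
\quad\text{and}\quad
\|\nabla\phi(a)-\nabla\phi(b)\|^2\le 2L\,D_\phi(a,b).
\]
\end{lemma}

\begin{proof}
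The first inequality follows by integration along $[b,a]$. Together with \eqref{three} for $c=a-p$, it gives
$\pair{\nabla\phi(a)-\nabla\phi(b)}{p}-\frac L2\|p\|^2\le D_\phi(a,b)$.
Maximizing over $p$ gives the second.
\end{proof}

\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}\label{as:saddle}
The function $G(x,v)=h(x)+f(x)+\pair{Kx}{v}-g^*(v)-\ell(v)$ has a saddle point $z^\star=(x^\star,v^\star)$, that is,
$G(x^\star,v)\le G(x^\star,v^\star)\le G(x,v^\star)$ for all $(x,v)\in\XX\times\YY^*$. We fix any such point.
\end{assumption}

\begin{assumption}\label{as:data}\leavevmode
\begin{enumerate}
\item[(B0)] The functions $\varphi\in\Gamma_0(\XX)$ and $\psi\in\Gamma_0(\YY^*)$ are $1$-strongly convex and differentiable on the interiors of their domains. These interiors contain $\dom f$ and $\dom g^*$, respectively.
\item[(B1)] We have $h=\frac1n\sum_{i=1}^n h_i$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$, where $h_i$ and $\ell_j$ are convex and have Lipschitz gradients with constants $\mu_i$ and $\nu_j$. We set $\mu_0=\max\{\frac1n\sum_i\mu_i,\frac1{n'}\sum_j\nu_j\}$.
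\end{enumerate}
\end{assumption}

We work in $\ZZ=\XX\times\YY^*$, normed by $\|(x,v)\|^2=\|x\|^2+\|v\|^2$. For $z=(x,v)$, put
\begin{gather*}
F(z)=f(x)+g^*(v),\qquad H(z)=h(x)+\ell(v),\qquad \Phi(z)=\varphi(x)+\psi(v),\\
Sz=(K^*v,-Kx),\qquad D=D_\Phi .
\end{gather*}
Then $\nabla H$ is $\mu_0$-Lipschitz, $\Phi$ is $1$-strongly convex, $\|S\|\le\|K\|$ and $\pair{Sz}{z}=0$.

\begin{assumption}\label{as:alpha}
For some $\alpha\ge0$, the functions $f$ and $g^*$ are $\alpha$-strongly convex relative to $\varphi$ and $\psi$. In other words,
$F(z')\ge F(z)+\pair{p}{z'-z}+\alpha D(z',z)$ whenever $z,z'\in\dom F$ and $p\in\partial F(z)$.
\end{assumption}

We record two consequences. First, the primal-dual gap
\begin{equation}\label{gap}
T(z):=G(x,v^\star)-G(x^\star,v)=(F+H)(z)-(F+H)(z^\star)+\pair{Sz^\star}{z-z^\star}
\end{equation}
is convex and attains its minimum $0$ at $z^\star$. Hence $-\nabla H(z^\star)-Sz^\star\in\partial F(z^\star)$, which means that
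\begin{equation}\label{dom}
D_H(z,z^\star)\le T(z)\qquad(z\in\ZZ).
\end{equation}
Second, for $\gamma>0$, the map $P=(\nabla\Phi+\gamma\partial F)^{-1}\colon\ZZ^*\to\dom F$ is well defined, since $P(p)$ is the unique minimizer of $\Phi+\gamma F-\pair{p}{\cdot}$. It is $1$-Lipschitz, since $\nabla\Phi+\gamma\partial F$ is $1$-strongly monotone.

\begin{remark}
Assumption~\ref{as:alpha} always holds with $\alpha=0$. Our hypotheses are those of \cite{NV}, without the Legendre property of $\varphi$ and $\psi$. Convexity of the individual summands is implicit in \cite{NV}, where Lemma~3.3 depends on it. Remark~\ref{rem:convex} shows that neither theorem of \cite{NV} holds without it.
\end{remark}

\section{Main results}

Let $(q_i)_{1\le i\le n}$ and $(q'_j)_{1\le j\le n'}$ be probability vectors with positive entries. For $\xi=(i,j)$, define
\[
H_\xi(x,v)=\frac{h_i(x)}{nq_i}+\frac{\ell_j(v)}{n'q'_j},
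\qquad\text{and let}\qquad
L_1=\max_{i,j}\Big\{\frac{\mu_i}{nq_i},\frac{\nu_j}{n'q'_j}\Big\}.
\]
Each $H_\xi$ is convex with $L_1$-Lipschitz gradient, and $\E H_\xi=H$ when $i$ and $j$ have laws $q$ and $q'$.

\begin{algorithm}\label{alg}
Choose $\gamma>0$, $\theta\in\{0,1\}$, positive weights $\omega_1,\dots,\omega_m$ with sum $1$, and $z_{-1}=z_0=\bar z_0\in\inte\dom\Phi$. Stage $s=0,1,\dots$ consists of the steps $k=sm,\dots,(s+1)m-1$. At step $k$, draw $\xi_k=(i_k,j_k)$ with marginal laws $q$ and $q'$, independently of the past, and compute
\[
\begin{cases}
y_k=z_k+\theta(z_k-z_{k-1}),\\
r_k=\nabla H_{\xi_k}(y_k)-\nabla H_{\xi_k}(\bar z_s)+\nabla H(\bar z_s),\\
z_{k+1}=P\big(\nabla\Phi(z_k)-\gamma r_k-\gamma Sy_k\big).
\end{cases}
\]
The stage ends with the new snapshot $\bar z_{s+1}=\sum_{t=1}^m\omega_t z_{sm+t}$.
\end{algorithm}

\begin{remark}
This is \cite[Algorithm~3.1]{NV} written in $\ZZ$. Each stage of that algorithm starts from the last two iterates of the preceding one, so we have numbered the steps consecutively.
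\end{remark}

We use the abbreviations
\[
d_k=D(z^\star,z_k),\qquad \Delta_k=z_k-z_{k-1},\qquad \bar T_s=\E\,T(\bar z_s),\qquad
\kappa=4\gamma L_1,\qquad \rho=\frac{\kappa}{1-\kappa}.
\]
We assume that $\bar T_0<+\infty$, since the theorems assert nothing otherwise. The first lemma contains the probabilistic part of the proof. All it uses about $y_k$ is that this point is known before $\xi_k$ is drawn.

\begin{lemma}\label{noise}
Suppose that $\kappa<1$ and let $k$ be a step of stage $s$. Then
\[
\E\big[\pair{\nabla H(y_k)-r_k}{z_{k+1}-z^\star}-D_H(z^\star,y_k)\big]\le\rho\,\bar T_s .
\]
\end{lemma}

\begin{proof}
Condition on $\xi_0,\dots,\xi_{k-1}$ and write $\E_k$ for the resulting expectation. Put $X=\nabla H_{\xi_k}(y_k)-\nabla H_{\xi_k}(\bar z_s)$. Then $\nabla H(y_k)-r_k=\E_kX-X$, and $z_{k+1}=P(p-\gamma X)$ for a vector $p$ determined by the past. Let $X'$ be a conditionally independent copy of $X$. Since $P$ is $1$-Lipschitz,
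\begin{equation}\label{copy}
\begin{aligned}
\E_k\pair{\E_kX-X}{z_{k+1}-z^\star}
&=\E_k\pair{X}{P(p-\gamma X')-P(p-\gamma X)}\\
&\le\gamma\,\E_k\big[\|X\|(\|X\|+\|X'\|)\big]\le2\gamma\,\E_k\|X\|^2 .
\end{aligned}
\end{equation}
Let $A=D_{H_{\xi_k}}(z^\star,y_k)$ and $B=D_{H_{\xi_k}}(\bar z_s,z^\star)$. Add and subtract $\nabla H_{\xi_k}(z^\star)$ in $X$ and apply Lemma~\ref{smooth} to both differences. This gives
\[
2\gamma\|X\|^2\le\kappa\big(\sqrt A+\sqrt B\big)^2
=A+\rho B-(1-\kappa)\big(\sqrt A-\rho\sqrt B\big)^2\le A+\rho B .
\]
Finally, $\E_kA=D_H(z^\star,y_k)$, and $\E_kB=D_H(\bar z_s,z^\star)\le T(\bar z_s)$ by \eqref{dom}.
\end{proof}

\begin{lemma}\label{step}
Suppose that $\kappa<1$ and let $k$ be a step of stage $s$. Then
\begin{equation}\label{one}
\gamma\,\E\,T(z_{k+1})\le
\E\big[d_k-(1+\gamma\alpha)d_{k+1}-\tfrac12\|\Delta_{k+1}\|^2+\gamma c_k\big]+\gamma\rho\,\bar T_s,
\end{equation}
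where $c_k=\pair{S(z_{k+1}-y_k)}{z_{k+1}-z^\star}+\frac{\mu_0}2\|z_{k+1}-y_k\|^2$.
\end{lemma}

\begin{proof}
Write $z=z_{k+1}$. By \eqref{gap}, the definition of $D_H$ and $\pair{S(z-z^\star)}{z-z^\star}=0$,
\begin{align*}
T(z)={}&\big[F(z)-F(z^\star)+\pair{r_k+Sy_k}{z-z^\star}\big]\\
&+\big[\pair{S(z-y_k)}{z-z^\star}+D_H(z,y_k)\big]\\
&+\big[\pair{\nabla H(y_k)-r_k}{z-z^\star}-D_H(z^\star,y_k)\big].
\end{align*}
The update says that $\nabla\Phi(z_k)-\nabla\Phi(z)-\gamma(r_k+Sy_k)\in\gamma\partial F(z)$. By Assumption~\ref{as:alpha} and \eqref{three}, the first bracket, multiplied by $\gamma$, is therefore at most
\[
\pair{\nabla\Phi(z)-\nabla\Phi(z_k)}{z^\star-z}-\gamma\alpha d_{k+1}
=d_k-(1+\gamma\alpha)d_{k+1}-D(z,z_k),
\]
and $D(z,z_k)\ge\frac12\|\Delta_{k+1}\|^2$. The second bracket is at most $c_k$ by Lemma~\ref{smooth}. The expectation of the third is bounded in Lemma~\ref{noise}.
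\end{proof}

It remains to sum \eqref{one}. We begin with the general convex case.

\begin{theorem}\label{sublinear}
Run Algorithm~\ref{alg} with $\theta=1$, $\omega_t=1/m$ and a stepsize such that
\begin{equation}\label{steps1}
8\gamma L_1<1\quad\text{and}\quad 4\gamma\mu_0+2\gamma\|K\|\le1 .
\end{equation}
For $N\ge1$, let $(\hat x_N,\hat v_N)=\frac1N\sum_{s=1}^N\bar z_s$. Then
\begin{equation}\label{rate1}
\E\big[G(\hat x_N,v^\star)-G(x^\star,\hat v_N)\big]
\le\frac{(1-4\gamma L_1)D(z^\star,\bar z_0)+4L_1\gamma^2m\,T(\bar z_0)}{m\gamma(1-8\gamma L_1)N}.
\end{equation}
\end{theorem}

\begin{proof}
Here $z_{k+1}-y_k=\Delta_{k+1}-\Delta_k$. With $b_k=\pair{S\Delta_k}{z_k-z^\star}$, we get
\begin{align*}
c_k&=b_{k+1}-b_k-\pair{S\Delta_k}{\Delta_{k+1}}+\tfrac{\mu_0}2\|\Delta_{k+1}-\Delta_k\|^2\\
&\le b_{k+1}-b_k+\big(\tfrac12\|K\|+\mu_0\big)\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).
\end{align*}
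Set $V_k=d_k-\gamma b_k+\frac14\|\Delta_k\|^2$. Since $\gamma(\frac12\|K\|+\mu_0)\le\frac14$, inequality \eqref{one} with $\alpha=0$ yields
\[
\gamma\,\E\,T(z_{k+1})\le\E V_k-\E V_{k+1}+\gamma\rho\,\bar T_s .
\]
We have $V_0=d_0$. Moreover $V_k\ge0$, because $\gamma\|K\|\le\frac12$ gives
$\gamma b_k\le\frac14\|\Delta_k\|^2+\frac14\|z_k-z^\star\|^2$. Sum over $0\le k<mN$ and use the convexity of $T$ in each stage:
\[
m\gamma\sum_{s=1}^{N}\bar T_s\le d_0+m\gamma\rho\sum_{s=0}^{N-1}\bar T_s .
\]
As $\rho<1$ and $\bar T_N\ge0$, another use of convexity shows that
\[
\E\,T(\hat x_N,\hat v_N)\le\frac1N\sum_{s=1}^N\bar T_s\le\frac{d_0+m\gamma\rho\,\bar T_0}{m\gamma(1-\rho)N}.
\]
Multiplying the numerator and the denominator by $1-\kappa$ gives \eqref{rate1}.
\end{proof}

\begin{remark}
We compare the result and its proof with earlier work.
\begin{enumerate}
\item Theorem~3.6 of \cite{NV} assumes that $12\gamma L_1<1$ and $4\gamma\mu_0+2\gamma\|K\|+8L_2\gamma^2\le1$, where $L_2=\max_{i,j}\{\mu_i^2/(nq_i),\nu_j^2/(n'q'_j)\}$. It bounds the left side of \eqref{rate1} by
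\begin{equation}\label{old1}
\frac{D(z^\star,\bar z_0)+4L_1\gamma^2(m+2)\,T(\bar z_0)}{m\gamma(1-12\gamma L_1)N}.
\end{equation}
These conditions imply \eqref{steps1}, and the right side of \eqref{rate1} is at most \eqref{old1}. Thus Theorem~\ref{sublinear} contains that theorem, and the constant $L_2$ plays no role.

\item The variance bounds in \cite[Corollary~3.4]{NV} are derived from the identity $\E\|X-\E X\|^2=\E\|X\|^2-\|\E X\|^2$, which is specific to Euclidean norms. For instance, if $X$ is uniform on $\{(-1,1,1),(1,-1,1),(1,1,-1)\}$, then $\|X-\E X\|_\infty=4/3$ while $\|X\|_\infty=1$. Estimate \eqref{copy} holds in every norm.

\item The ingredients have precedents. Inequality \eqref{dom} and the use of the Lipschitz property of the proximal map come from \cite{XZ}. Redrawing one sample is the familiar symmetrization used in stability arguments \cite{BE}. Absorbing the error at the current point into the slack of the convexity inequality, after an unequal split of the square, is done in the Euclidean analysis of SAGA \cite[Lemmas~1 and~3]{SAGA}. The function $V_k$ is a reduced form of the one in \cite{NV}, and its cross term is typical of reflected methods \cite{MT,NVrefl}. Our contribution is Lemma~\ref{noise}, which combines these devices for an arbitrary norm and an arbitrary point $y_k$, and the resulting reduction of both theorems to \eqref{one}.

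\item For Euclidean minimization, the exact-gradient iterate can also be avoided through Young's inequality, as in \cite[Lemma~2]{FL}. That route consumes part of the term $-\frac12\|\Delta_{k+1}\|^2$. Lemma~\ref{noise} leaves the whole term available for the coupling, which is what lets us cover the full stepsize range of \cite{NV}.
\end{enumerate}
\end{remark}

When $\alpha>0$, summing the same inequality with geometric weights, as in \cite{SZY,NV}, gives a linear rate.

\begin{theorem}\label{linear}
Suppose that $\alpha>0$. Let $M>2\|K\|/\alpha$ and $m\ge1$, and put $\alpha'=\alpha-2\|K\|/M$, $\tau=1+\gamma\alpha'$ and $\delta=\sum_{t=1}^m\tau^{t-1}$. Run Algorithm~\ref{alg} with $\theta=0$, $\omega_t=\tau^{t-1}/\delta$ and a stepsize such that
\begin{equation}\label{steps2}
0<8\gamma L_1<1\quad\text{and}\quad\gamma\big(\mu_0+\tfrac12\|K\|M\big)\le1 .
\end{equation}
Then $\Lambda=\min\{\tau^m,1/\rho\}>1$, and the snapshots $\bar z_s=(\bar x_s,\bar v_s)$ satisfy
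\begin{equation}\label{rate2}
\E\big[G(\bar x_s,v^\star)-G(x^\star,\bar v_s)\big]
\le\Lambda^{-s}\Big(\frac{D(z^\star,\bar z_0)}{\gamma\rho\delta}+T(\bar z_0)\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\tau>1$ and $0<\rho<1$, so $\Lambda>1$. Now $z_{k+1}-y_k=\Delta_{k+1}$, and Young's inequality together with \eqref{steps2} gives
\[
\gamma c_k\le\gamma\Big(\frac{\|K\|M}4+\frac{\mu_0}2\Big)\|\Delta_{k+1}\|^2+\frac{\gamma\|K\|}M\|z_{k+1}-z^\star\|^2
\le\frac12\|\Delta_{k+1}\|^2+\frac{2\gamma\|K\|}M\,d_{k+1}.
\]
Hence \eqref{one} yields $\gamma\,\E\,T(z_{k+1})+\tau\,\E d_{k+1}\le\E d_k+\gamma\rho\,\bar T_s$. Multiply by $\tau^{k-sm}$, sum over stage $s$ and use the convexity of $T$:
\[
\tau^m\,\E d_{(s+1)m}+\gamma\delta\,\bar T_{s+1}\le\E d_{sm}+\gamma\rho\delta\,\bar T_s=:W_s .
\]
The left side is at least $\Lambda W_{s+1}$. Therefore $\gamma\rho\delta\,\bar T_s\le W_s\le\Lambda^{-s}W_0$, which is \eqref{rate2}.
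\end{proof}

\begin{remark}
Put $\eta=4\gamma^2L_1$ and $\lambda=(\gamma-\eta\tau)/\eta=1/\kappa-\tau$. Theorem~3.8 of \cite{NV} concerns the same iterates. It assumes that
\[
\gamma<\frac1{2\|K\|M+\mu_0},\qquad
\gamma<\frac{-1+\sqrt{1+\alpha'/(4L_1)}}{\alpha'},\qquad
m>\frac{\ln\lambda}{\ln\tau},
\]
and bounds the left side of \eqref{rate2} by
\begin{equation}\label{old2}
\lambda^{-s}\Big(\frac{D(z^\star,\bar z_0)}{\eta\delta}+\frac{1+\delta}{\delta}\,T(\bar z_0)\Big).
\end{equation}
The second condition is equivalent to $\kappa(1+\tau)<1$. So the first two conditions imply \eqref{steps2} and $1<\lambda<1/\kappa-1=1/\rho$, while the third says that $\lambda<\tau^m$. Thus $\lambda<\Lambda$. Since also $\eta=\gamma\kappa\le\gamma\rho$, the right side of \eqref{rate2} is at most \eqref{old2}. Theorem~\ref{linear} therefore contains that theorem, and it gives a linear rate for every stage length $m$.
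\end{remark}

\begin{remark}\label{rem:convex}
The following example, which the proofs do not use, explains why the summands must be convex. Take $\XX=\YY=\RR$, $K=0$, $\ell=0$, $f=\frac1{100}|\cdot|^2$, $n=2$ and
\[
\varphi=\psi=g=h_1=-h_2=\tfrac12|\cdot|^2,\qquad q_1=q_2=\tfrac12,\qquad \gamma=\tfrac1{20},\qquad \bar z_0=(1,0).
\]
Then $h=0$ is convex, $z^\star=0$, $\mu_0=L_1=L_2=1$, $\alpha=1/50$ and $\tau=1.001$. The parameter conditions of both theorems of \cite{NV} hold for large $m$. Let $x_k$ and $u_k$ be the first components of $z_k$ and $y_k$. In stage $0$ we have $\tau x_{k+1}=x_k-\gamma\sigma_k(u_k-1)$ with independent uniform signs $\sigma_k$. The standard deviation $a_k$ of $x_k$ therefore satisfies
\[
\tau^2a_{k+1}^2=a_k^2+\gamma^2\,\E(u_k-1)^2 .
\]
If $a_k\ge a_{k-1}$, the standard deviation of $u_k$ is at least $(1+\theta)a_k-\theta a_{k-1}\ge a_k$. Since $\beta=(1+\gamma^2)/\tau^2>1$, induction gives $\E(u_k-1)^2\ge a_k^2$ and $a_{k+1}^2\ge\beta a_k^2$. Also $a_2>0$, because $u_1\ne1$. For both choices of weights $\omega_m\ge1/m$, so the last sign alone gives
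\[
\E\,\bar x_1^2\ge\Big(\frac{\gamma a_{m-1}}{\tau m}\Big)^2\longrightarrow+\infty\qquad(m\to\infty).
\]
Hence $\bar T_1\to+\infty$, whereas \eqref{old1} with $N=1$ and \eqref{old2} with $s=1$ remain bounded.
\end{remark}

\end{document}
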